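# A Deterministic $(1-1/e)$-Approximation Algorithm for Maximizing Benefit in Linear Threshold Viral Marketing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cost-aware Targeted Viral Marketing (CTVM) asks for seed users, within a budget, who maximize the expected benefit of the users they influence. The BCT algorithm of Nguyen, Thai and Dinh attains the ratio $1-1/e-\epsilon$ for uniform costs and $1-1/\sqrt e-\epsilon$ for arbitrary costs. It succeeds with probability $1-\delta$, and its number of samples grows with the total benefit divided by the optimum, which can be exponential. Under the Linear Threshold (LT) model, we give a *deterministic*, strongly polynomial algorithm with ratio $1-1/e$, for every directed network and all nonnegative costs and benefits. Its main component is a deterministic fully polynomial approximation scheme for the expected benefit of a seed set, a quantity that is #P-hard to compute exactly. The error is relative, even when the benefit is exponentially small. The polynomials have high degree, so the result strengthens the guarantee of BCT but does not replace it in practice. The Independent Cascade model is not covered.

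**Index Terms**—Viral Marketing, Influence Maximization, Linear Threshold Model, Derandomization.

## 1 Introduction

A viral marketing campaign pays a few users of a social network and relies on them to pass a product on to many others. Kempe et al. [1] cast the choice of these users as the *Influence Maximization* (IM) problem, under the *Linear Threshold* (LT) and *Independent Cascade* (IC) models. Nguyen, Thai and Dinh [2] gave each user a cost and a benefit, and called the resulting problem *Cost-aware Targeted Viral Marketing* (CTVM). With probability $1-\delta$, their algorithm BCT achieves the ratio $1-1/e-\epsilon$ for uniform costs and $1-1/\sqrt e-\epsilon$ in general [2, Theorems 1 and 3].

BCT evaluates the objective by random sampling, since exact evaluation is #P-hard [3]. This has two consequences. First, the output may fail to meet the stated ratio. Second, the number of samples grows with $\Gamma/\mathsf{OPT}$, where $\Gamma$ is the total benefit and $\mathsf{OPT}$ is the optimum. When the influential users exceed the budget, this quotient can be exponential in the size of the network.

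We show that both drawbacks can be removed under the LT model. Our algorithm, DCT, replaces random samples with a small weighted family of paths. It grows the paths one step at a time and thins the family deterministically after each step.

The paper makes the following contributions, all under the LT model.

- We give a deterministic algorithm that computes the expected benefit of any seed set within a factor $1\pm\epsilon$, in time polynomial in the input size and $1/\epsilon$. It needs no assumption on degrees, cycles, or the size of the answer (Theorems 1 and 3).
- We obtain a deterministic $(1-1/e)$-approximation for CTVM with arbitrary nonnegative costs and benefits (Theorem 2). We know of no earlier deterministic polynomial-time algorithm with a constant ratio on general LT networks, even for IM.
- The number of arithmetic operations of DCT is bounded by a polynomial in the number $n$ of nodes alone (Theorem 3). BCT needs $2^{n-1}$ expected samples on some inputs (Subsection 4.4).

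Our bound for DCT is $O(n^{38})$, which we have not tried to optimize. When every node is affordable, BCT is far faster.

**Related works.** Reverse Influence Sampling (RIS), due to Borgs et al. [4], underlies BCT and IMM [5]. Seddighin [6] and Zhang [7] recently obtained nearly linear time for IM with any number of seeds. For CTVM, Pham et al. [8] use importance sampling to reach the ratio $1-1/\sqrt e-\epsilon$ with fewer samples. TipTop [9] reaches $1-\epsilon$ by solving integer programs on samples. All of these methods are randomized.

On the deterministic side, Chen et al. [3] evaluate LT influence exactly on acyclic graphs and derive the heuristic LDAG. Simpath [10] writes influence as a sum over simple paths and discards the light ones. Neither has an approximation guarantee on general networks.

Given exact values, partial enumeration achieves $1-1/e$ under a budget, as shown by Khuller et al. [11] for coverage and by Sviridenko [12] for monotone submodular functions. Our seed selection is their algorithm, with the errors tracked. When all nodes are affordable, Monte Carlo estimates in that algorithm already give this ratio with high probability. The new part of our work is the deterministic estimator.

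The estimator draws on several known ideas. Resampling a population of growing paths is standard in the simulation of self-avoiding walks [13]. The closest rigorous result is the randomized approximation scheme of Feng, Fu and Guo [14] for two-terminal reliability, which is an IC activation probability. They keep pools of partial searches and track a prediction for every vertex, and our quantities $\Phi_i(y)$ play the same role. Deterministic resampling in a Hilbert space is known as kernel herding [15] and has been used in particle filters [16]. Our rounding step combines null-space moves [17] with the concavity argument of pipage rounding [18]. What we add is a computable kernel for the LT model, and a proof that it controls the relative error (Lemma 4).

**TABLE 1:** Guarantees of related methods.

| Method | Problem | Ratio | Deterministic | Time |
|---|---|---|---|---|
| Greedy [1] | IM | $1-1/e-\epsilon$ | no | polynomial |
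| [6], [7] | IM | $1-1/e-\epsilon$ | no | nearly linear |
| LDAG [3], Simpath [10] | IM | none | yes | heuristic |
| BCT [2] | CTVM, uniform costs | $1-1/e-\epsilon$ | no | polynomial |
| BCT [2] | CTVM | $1-1/\sqrt e-\epsilon$ | no | grows with $\Gamma/\mathsf{OPT}$ |
| TipTop [9] | CTVM | $1-\epsilon$ | no | integer programming |
| DCT (this paper) | CTVM, LT only | $1-1/e$ | yes | strongly polynomial |

**Organization.** Section 2 defines the problem and rewrites the benefit as a sum over paths. Section 3 describes DCT, Section 4 analyzes it, and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2 Models and Problem Definitions

### 2.1 Model and Problem Definition

A network $G=(V,E,c,b,w)$ has $n$ nodes. Node $v$ has a cost $c(v)\ge0$ and a benefit $b(v)\ge0$. The edge weights are nonnegative and satisfy $\sum_u w(u,v)\le1$ for every $v$, with $w(u,v)=0$ for non-edges. All numbers are rational, and we assume $\Gamma=\sum_v b(v)>0$.

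We use the live-edge form of the LT model [1]. Each node $v$ independently selects at most one incoming edge, taking $(u,v)$ with probability $w(u,v)$. A seed set $S$ influences the nodes that it reaches along selected edges. Their expected total benefit is denoted by $\mathbb B(S)$. This function is monotone and submodular, and $\mathbb B(\emptyset)=0$ [1].

**Definition 1** (CTVM [2]). *Given $G$ and a budget $B>0$, maximize $\mathbb B(S)$ over the sets $S\subseteq V$ with $c(S)\le B$.*

Nodes with $c(v)>B$ are allowed. They cannot be seeds, but they carry benefit and transmit influence.

### 2.2 From the RIS Approach to Sums over Paths

BCT samples a node in proportion to its benefit and walks backward along selected edges until the walk ends or repeats a node. We study the same walk without sampling it.

**Definition 2** (Reverse Chain). *For $S\subseteq V$, let $\Omega=(V\setminus S)\cup\{r,t\}$, where $r$ and $t$ are new states, and let $N=|\Omega|\le n+2$. For $u,v\in V\setminus S$, put*

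$$p(r,v)=\frac{b(v)}{\Gamma},\quad p(r,t)=\frac{b(S)}{\Gamma},\quad p(v,u)=w(u,v),\quad p(v,t)=\sum_{s\in S}w(s,v).$$

*All other entries of $p$ are zero.*

Every row of $p$ sums to at most 1. A *walk* $Q=(q_0,\dots,q_j)$ has weight $p(Q)=\prod_{i=1}^j p(q_{i-1},q_i)$. A *path* is a walk with no repeated state. Let $Z(x,y)$ be the total weight of the paths from $x$ to $y$, so that $Z(x,x)=1$.

Let each state $x$ independently *point* to $y$ with probability $p(x,y)$, and to nothing with the remaining probability. The next lemma is the path formula of [3], [10] in this notation.

**Lemma 1.** *$Z(x,y)$ is the probability that following pointers from $x$ leads to $y$. In particular $Z(x,y)\le1$. Moreover, $\mathbb B(S)=\Gamma\,Z(r,t)$.*

*Proof.* The pointers lead from $x$ to $y$ exactly when some path from $x$ to $y$ consists of pointers, and at most one path does. The pointers of $V\setminus S$ are the reversed selected edges, with $S$ merged into $t$. So $v\notin S$ leads to $t$ exactly when $S$ influences $v$. Averaging over the pointer of $r$ gives the formula. □

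We also need a triangle inequality. Its counterpart for independent edges follows from Harris's inequality and is used in reliability estimation [14].

**Lemma 2.** *For all $x,y,z\in\Omega$, we have $Z(x,y)\,Z(y,z)\le Z(x,z)$.*

A *family* $\mu$ assigns nonnegative weights to paths that start at $r$. Table 2 collects the notation.

**TABLE 2:** Notation.

| Symbol | Meaning |
|---|---|
| $\Omega,\ N,\ p$ | states, number of states, and matrix of the reverse chain |
| $Z(x,y)$ | total weight of the paths from $x$ to $y$ |
| $\lvert\mu\rvert$ | total weight $\sum_P\mu(P)$ of a family |
| $\mu[x]$ | weight $\sum_{P\ni x}\mu(P)$ of the paths that contain $x$ |
| $\mathcal W_v$ | walks from $v$ with $0,1,\dots,N-1$ steps |

## 3 DCT Approximation Algorithm

DCT has three parts. PRA thins a family of paths, BEA uses PRA to estimate $\mathbb B(S)$, and the main algorithm selects seeds from these estimates.

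### 3.1 Path Reduction Algorithm - PRA

A path $P$ ending at $v$ affects the future only through the continuations that it blocks. We record these in a vector. For $Q=(v,q_1,\dots,q_j)\in\mathcal W_v$, let

$$\phi_P(Q)=\begin{cases}1&\text{if none of }q_1,\dots,q_j\text{ lies on }P,\\0&\text{otherwise.}\end{cases}$$

For functions on $\mathcal W_v$, put $\langle f,g\rangle=\sum_{Q\in\mathcal W_v}p(Q)f(Q)g(Q)$ and $\|f\|^2=\langle f,f\rangle$. The walks with a given number of steps have total weight at most 1, so

$$\|\phi_P\|^2\le N. \tag{1}$$

The walks in $\mathcal W_v$ may intersect themselves, and this makes the inner products easy to compute. If $P$ and $P'$ end at $v$, and $D$ is the diagonal 0/1 matrix of the states outside $P\cup P'$, then

$$\langle\phi_P,\phi_{P'}\rangle=\sum_{j=0}^{N-1}\big((pD)^j\mathbf 1\big)_v. \tag{2}$$

This takes $O(N^3)$ operations.

PRA scales the weights to a vector $a^0$ of sum $M$ and rounds almost all coordinates to integers. It is guided by the potential

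$$\Psi(a)=\Big\|\sum_P(a_P-a^0_P)\phi_P\Big\|^2+N(N+1)\sum_P\{a_P\}\big(1-\{a_P\}\big), \tag{3}$$

where $\{\cdot\}$ is the fractional part. The first term is evaluated through Eq. 2. Here and below, ties are broken by a fixed rule.

**Algorithm 1** PRA - Path Reduction Algorithm

**Input**: A nonzero family $\mu$ of paths ending at $v$, and an integer $M\ge1$.
**Output**: A smaller family $\mu^*$.

1. Set $a^0_P\leftarrow M\mu(P)/|\mu|$ for each $P$ in the support of $\mu$, and $a\leftarrow a^0$.
2. **while** more than $N$ coordinates of $a$ are not integers **do**
   - Take $N+1$ of them. Find a nonzero vector $\xi$, supported on these, with $\sum_{P\ni x}\xi_P=0$ for all $x\in\Omega$.
   - Move from $a$ in each of the directions $\xi$ and $-\xi$ until one of these coordinates first becomes an integer.
   - Replace $a$ by whichever of the two resulting points has smaller $\Psi$.
3. **return** $\mu^*=|\mu|\,a/M$.

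**Lemma 3.** *The output $\mu^*$ of PRA is nonnegative and is supported on at most $M+N$ paths of $\mu$. It satisfies $\mu^*[x]=\mu[x]$ for all $x\in\Omega$, and*

$$\Big\|\sum_P\big(\mu^*(P)-\mu(P)\big)\phi_P\Big\|\le\gamma\,|\mu|,\qquad\text{where }\gamma=\sqrt{N(N+1)/M}. \tag{4}$$

### 3.2 Benefit Estimation Algorithm - BEA

BEA extends every stored path in all possible ways, records the weight arriving at each state, and thins the result. Without the thinning, it would compute every $Z(r,y)$ exactly in exponential time.

**Algorithm 2** BEA - Benefit Estimation Algorithm

**Input**: $G$, a set $S\subseteq V$, and $\epsilon\in(0,1]$.
**Output**: An estimate $\hat{\mathbb B}(S)$.

1. Build the reverse chain of $S$, and set $M\leftarrow\lceil128N^7/\epsilon^3\rceil$.
2. Let $\mu_0$ give weight 1 to the path $(r)$. Set $\hat Z(r)\leftarrow1$ and $\hat Z(y)\leftarrow0$ for $y\ne r$.
3. **for** $i=1,\dots,N-1$ **do**
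   - For each $P$ in $\mu_{i-1}$, with last state $u$, and each $v\notin P$, set $\mu'_i(Pv)\leftarrow\mu_{i-1}(P)\,p(u,v)$.
   - For each $v$, let $\mu'_{i,v}$ be the part of $\mu'_i$ that ends at $v$, and add $|\mu'_{i,v}|$ to $\hat Z(v)$.
   - Set $\mu_{i,v}\leftarrow\mathrm{PRA}(\mu'_{i,v},M)$, or zero if $\mu'_{i,v}=0$. Set $\mu_i\leftarrow\sum_v\mu_{i,v}$.
4. **return** $\Gamma\,\hat Z(t)$.

### 3.3 DCT - The Main Algorithm

DCT runs the partial enumeration of [11], [12] on the estimates of BEA, all computed with accuracy $\eta=1/(100n^2)$. It estimates the gain of a node by

$$\hat d(v\mid S)=\max\{0,\ \hat{\mathbb B}(S\cup\{v\})-\hat{\mathbb B}(S)\}.$$

**Algorithm 3** DCT Algorithm

**Input**: $G$ and a budget $B>0$.
**Output**: A seed set $\hat S$ with $c(\hat S)\le B$.

1. Let $V_0=\{v:c(v)=0\}$ and $U=\{v:0<c(v)\le B\}$.
2. **for** each $Y\subseteq U$ with $|Y|\le3$ and $c(Y)\le B$ **do**
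   - Set $S\leftarrow V_0\cup Y$ and $C\leftarrow U\setminus Y$.
   - While $C\neq\emptyset$, remove from $C$ a node $v$ maximizing $\hat d(v\mid S)/c(v)$. Add $v$ to $S$ if $c(S)+c(v)\le B$, and reject it otherwise.
   - Record $S$.
3. **return** a recorded set $\hat S$ with the largest $\hat{\mathbb B}(\hat S)$.

## 4 Approximation and Complexity Analysis

We first bound the error of BEA, then derive the ratio of DCT, and finally count operations.

### 4.1 Accuracy of the Benefit Estimate

For a path $P$ ending at $v$ and a state $y\ne v$, let

$$h_y(P)=\sum_{Q\text{ a path from }v\text{ to }y}p(Q)\,\phi_P(Q),$$

and put $h_v(P)=0$. This is the weight of the ways to prolong $P$ to a longer path that ends at $y$. It vanishes when $y\in P$. Splitting off the first step gives

$$h_y(P)=\sum_{u\notin P}p(v,u)\big(\mathbf 1[u=y]+h_y(Pu)\big). \tag{5}$$

The algorithm cannot compute $h_y$. The next lemma shows that $h_y(P)$ is close to a linear function of $\phi_P$ with small norm. PRA nearly preserves every such function, without having to know it.

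**Lemma 4.** *Let $v,y\in\Omega$ and $\theta\in(0,1]$. There is a function $g$ on $\mathcal W_v$ with $\|g\|\le Z(v,y)/\sqrt\theta$ such that every path $P$ ending at $v$ satisfies*

$$0\le\langle g,\phi_P\rangle-h_y(P)\le N\theta\sum_{x\in P}Z(x,y). \tag{6}$$

Let $\hat Z_i$ be the value of $\hat Z$ after round $i$ of BEA, and define

$$\Phi_i(y)=\hat Z_i(y)+\sum_P\mu_i(P)\,h_y(P).$$

Then $\Phi_0(y)=Z(r,y)$. A path with $N-1$ steps contains every state, so $\Phi_{N-1}(y)$ is the final value of $\hat Z(y)$.

**Lemma 5.** *For every round $i\ge1$ and all $x,y\in\Omega$,*

$$\Phi_i(y)-\Phi_{i-1}(y)=\sum_P\big(\mu_i(P)-\mu'_i(P)\big)h_y(P), \tag{7}$$

$$\mu'_i[x]\le\hat Z_i(x)\le\Phi_{i-1}(x). \tag{8}$$

*Proof.* By Eq. 5, $\Phi_{i-1}(y)=\hat Z_i(y)+\sum_P\mu'_i(P)h_y(P)$. This gives Eq. 7 and the second inequality of Eq. 8.

For the first inequality, consider an extended path that contains $x$. Either it has just arrived at $x$, or it extends a path that contained $x$. Paths of the first kind have total weight $\hat Z_i(x)-\hat Z_{i-1}(x)$. Paths of the second kind have total weight at most $\mu_{i-1}[x]$, since the rows of $p$ sum to at most 1. We have $\mu_0[x]=\hat Z_0(x)$, and $\mu_i[x]=\mu'_i[x]$ by Lemma 3. The inequality follows by induction. □

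**Theorem 1.** *Under the LT model, for every $S\subseteq V$ and $\epsilon\in(0,1]$, the output of BEA satisfies*

$$(1-\epsilon)\,\mathbb B(S)\le\hat{\mathbb B}(S)\le(1+\epsilon)\,\mathbb B(S).$$

*Proof.* Put $\theta=\epsilon/(4N^3)$. The choice of $M$ gives $\gamma^2\le2N^2/M\le\epsilon^3/(64N^5)$. Hence

$$\frac{\gamma}{\sqrt\theta}+N^2\theta\le\frac{\epsilon}{4N}+\frac{\epsilon}{4N}=\frac{\epsilon}{2N}. \tag{9}$$

Fix $y$, a round $j$ and a state $v$. Take $g$ from Lemma 4, and let $\rho(P)=\langle g,\phi_P\rangle-h_y(P)$. By Lemma 3, $\mu_{j,v}[x]=\mu'_{j,v}[x]$ for every $x$. So by Eq. 6, both $\sum_P\mu_{j,v}(P)\rho(P)$ and $\sum_P\mu'_{j,v}(P)\rho(P)$ lie between $0$ and $N\theta\sum_x\mu'_{j,v}[x]Z(x,y)$. We bound the linear part by Cauchy–Schwarz and Eq. 4, and obtain

$$\Big|\sum_P\big(\mu_{j,v}(P)-\mu'_{j,v}(P)\big)h_y(P)\Big|\le\frac{\gamma}{\sqrt\theta}\,|\mu'_{j,v}|\,Z(v,y)+N\theta\sum_x\mu'_{j,v}[x]\,Z(x,y).$$

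Sum this over all $v$ and all rounds $j\le i$. The definition of $\hat Z$ gives $\sum_{j\le i}|\mu'_{j,v}|\le\hat Z_i(v)$. For each of the fewer than $N$ rounds, Eq. 8 gives $\sum_v\mu'_{j,v}[x]\le\hat Z_j(x)\le\hat Z_i(x)$. With Eqs. 7 and 9, we get

$$|\Phi_i(y)-Z(r,y)|\le\frac{\epsilon}{2N}\sum_{x\in\Omega}\hat Z_i(x)\,Z(x,y). \tag{10}$$

We now show by induction on $i$ that $|\Phi_i(y)-Z(r,y)|\le\epsilon Z(r,y)$ for *all* $y$. This is clear for $i=0$. If it holds for $i-1$, then Eq. 8 gives $\hat Z_i(x)\le2Z(r,x)$ for every $x$. By Lemma 2, each of the $N$ terms of the sum in Eq. 10 is then at most $2Z(r,y)$. This proves the claim for $i$.

Take $i=N-1$ and $y=t$, and apply Lemma 1. □

### 4.2 Approximation Guarantee for Arbitrary Cost CTVM

The greedy analysis has slack of order $1/n$, which is enough to absorb the errors of BEA.

**Theorem 2.** *Under the LT model, for every network, all nonnegative costs and benefits, and every budget $B>0$, DCT returns a set $\hat S$ with*

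$$c(\hat S)\le B\qquad\text{and}\qquad\mathbb B(\hat S)\ge(1-1/e)\,\mathsf{OPT}.$$

*Proof.* Every recorded set is feasible. By Theorem 1, the final choice loses at most $2\eta\,\mathsf{OPT}$ against the best recorded set. Let $\beta=1/e-1/(9n)$. Since $(9n+2)\eta\le11/(100n)<1/(9n)$, it suffices to find a recorded set of benefit at least

$$(1-\beta-9n\eta)\,\mathsf{OPT}. \tag{11}$$

Let $d(v\mid S)=\mathbb B(S\cup\{v\})-\mathbb B(S)$. For feasible $S$ and $v\in U$, submodularity gives $\mathbb B(S\cup\{v\})\le2\,\mathsf{OPT}$. Hence $|\hat d(v\mid S)-d(v\mid S)|\le\Delta$, where $\Delta=3\eta\,\mathsf{OPT}$.

Let $O\supseteq V_0$ be optimal. If $|O\setminus V_0|\le3$, some recorded set contains $O$ and we are done. Otherwise $n\ge4$. Starting from $V_0$, choose three nodes of $O\setminus V_0$ in turn, each with the largest true gain. Call their set $Y$, and put $S_0=V_0\cup Y$. By submodularity, the gain of any other node of $O$ over a superset of $S_0$ is at most each of these three gains. Thus

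$$d(o\mid S)\le\mathbb B(S_0)/3\qquad\text{for }o\in O\setminus S_0\text{ and }S\supseteq S_0. \tag{12}$$

Consider the run for this $Y$. If it rejects no node of $O$, it records a superset of $O$. Otherwise, let $v_k$ be the first rejected node of $O$, and let $v_1,\dots,v_{k-1}$ be the nodes added before it. Put

$$S_i=S_0\cup\{v_1,\dots,v_i\},\quad R_i=\mathsf{OPT}-\mathbb B(S_i),\quad B'=B-c(S_0),\quad \alpha_i=c(v_i)/B'.$$

We have $B'\ge c(O\setminus S_0)>0$, so $0<\alpha_i\le1$ for all $i\le k$, and $1<\sum_{i\le k}\alpha_i\le2$.

When $v_i$ is chosen, all of $O\setminus S_{i-1}$ is still in $C$. Therefore

$$R_{i-1}\le\sum_{o\in O\setminus S_{i-1}}d(o\mid S_{i-1})\le\frac{\hat d(v_i\mid S_{i-1})}{\alpha_i}+n\Delta .$$

It follows that $R_i\le(1-\alpha_i)R_{i-1}+(n\alpha_i+1)\Delta$. By the AM–GM inequality and $k\le n$,

$$\prod_{i\le k}(1-\alpha_i)\le(1-1/k)^k\le e^{-1-1/(2n)}\le\frac1e\Big(1-\frac1{3n}\Big)\le\beta .$$

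So $R_k\le\beta R_0+3n\Delta$. Applying Eq. 12 to $v_k$ gives

$$\mathbb B(S_{k-1})\ge(1-\beta)\,\mathsf{OPT}+(\beta-1/3)\,\mathbb B(S_0)-9n\eta\,\mathsf{OPT}.$$

Since $n\ge4$, we have $\beta>1/3$. The recorded set contains $S_{k-1}$, so it meets the bound in Eq. 11. □

### 4.3 Time Complexity

**Theorem 3.** *BEA uses $O(n^{21}\epsilon^{-6})$ arithmetic operations and comparisons, and DCT uses $O(n^{38})$. All intermediate numbers have bit length polynomial in the input size and, for BEA, in $1/\epsilon$.*

*Proof.* By Lemma 3, each $\mu_i$ has at most $K=N(M+N)=O(NM)$ paths. So does each $\mu'_{i,v}$. One call of PRA computes all inner products in $O(K^2N^3)$ operations. Integer parts are at most $M$ and can be found by binary search. The call makes at most $K$ moves. Each takes $O(N^3)$ operations to find $\xi$ and $O(NK)$ to compute the change in $\Psi$.

BEA makes fewer than $N^2$ calls, for a total of $O(N^7M^2)=O(n^{21}\epsilon^{-6})$. DCT calls BEA $O(n^5)$ times with $\epsilon=\Theta(n^{-2})$, which gives $O(n^{38})$.

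All path weights lie in $[0,1]$, so it remains to bound a common denominator for them. A round of extensions multiplies it by a common denominator of the entries of $p$. Introducing the grid $|\mu|/M$ in a call of PRA multiplies it by $M$. By Cramer's rule, we may take $\xi$ to be an integer vector with entries of absolute value at most $N!$. A move brings one weight to the grid, so it multiplies the denominator by one entry $|\xi_P|$. There are polynomially many such steps, and each adds polynomially many bits. The inner products and the values of $\Psi$ have polynomial length too, and are used only in comparisons. □

### 4.4 Comparison to BCT

Under the LT model, Theorem 2 removes $\epsilon$ and $\delta$ from the guarantee in [2, Theorem 1]. It also raises the ratio in [2, Theorem 3] from $1-1/\sqrt e-\epsilon$ to $1-1/e$.

The running times are incomparable. For uniform costs and $k$ seeds, BCT has expected time $O(n\epsilon^{-2}\log(\binom nk/\delta))$, far below our bound. For arbitrary costs it can take exponential time.

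To see this, take a directed path $v_1\to\dots\to v_n$ with all weights $1/2$, where only $v_n$ has positive benefit. Let $c(v_1)=B=1$, and let all other nodes cost 2. BCT cannot stop before some sample contains $v_1$, and each sample does so with probability $2^{-(n-1)}$. It therefore draws at least $2^{n-1}$ samples in expectation. Thus the time bound stated in [2, Theorem 3] needs an additional hypothesis, such as the affordability of every node. Theorem 3 above needs none.

**Remark.** The results of [2] extend to the IC model, and ours do not. Under IC, a reverse search branches and survives meeting its own past. Its remaining value is then no longer a sum over single unblocked paths, which Lemma 4 requires.

## 5 Conclusion

Under the LT model, CTVM has a deterministic $(1-1/e)$-approximation in strongly polynomial time, and its objective has a deterministic fully polynomial approximation scheme. Both results rest on comparing partial paths by the ordinary walks that they block. The algorithm is of theoretical interest, and we report no experiments. Lowering the exponents and treating general IC networks are left open.

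## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 2

Let $Q$ be a path from $y$ to $z$. Let $E_Q$ be the event that every step of $Q$ is a pointer, so that $\Pr[E_Q]=p(Q)$. Let $H_Q$ be the event that the pointers lead from $x$ to some state of $Q$.

To decide $H_Q$, we follow pointers only until we first meet $Q$. Hence $H_Q$ depends only on the pointers of states outside $Q$, and is independent of $E_Q$. Since $y\in Q$, we have $\Pr[H_Q]\ge Z(x,y)$.

On $E_Q\cap H_Q$, the pointers lead from $x$ to $z$. The events $E_Q$ are disjoint for distinct $Q$. By Lemma 1,

$$Z(x,z)\ge\sum_Qp(Q)\Pr[H_Q]\ge Z(y,z)\,Z(x,y).\qquad\square$$

### A.2 Proof of Lemma 3

The vector $\xi$ exists because there are $N$ homogeneous equations in $N+1$ unknowns. Each move makes another coordinate an integer, and integer coordinates never change. So PRA terminates. No coordinate crosses an integer, so $a$ stays nonnegative.

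Every move preserves $\sum_{P\ni x}a_P$ for all $x$, which gives $\mu^*[x]=\mu[x]$. All the paths contain $v$, so $\sum_Pa_P=M$ throughout. At the end, at most $M$ coordinates are positive integers and at most $N$ are not integers. This bounds the support.

Between the two candidate points of a move, $\Psi(a+\tau\xi)$ is a quadratic polynomial in $\tau$. By Eq. 1 and Cauchy–Schwarz, its coefficient of $\tau^2$ is

$$\Big\|\sum_P\xi_P\phi_P\Big\|^2-N(N+1)\sum_P\xi_P^2\le N\Big(\sum_P|\xi_P|\Big)^2-N(N+1)\sum_P\xi_P^2\le0 .$$

A concave function on an interval is smallest at an endpoint. Hence $\Psi$ never increases, and the final vector satisfies

$$\Big\|\sum_P(a_P-a^0_P)\phi_P\Big\|^2\le\Psi(a)\le\Psi(a^0)\le N(N+1)\sum_Pa^0_P=N(N+1)M .$$

Taking square roots and multiplying by $|\mu|/M$ gives Eq. 4. □

### A.3 Proof of Lemma 4

If $y=v$, take $g=0$. Otherwise, call a state $x$ *near* if $Z(v,x)\ge\theta$. The state $v$ is near. For a path $Q$ from $v$ to $y$, let $Q^\circ$ be its longest prefix of near states. Let $Q^+$ be the rest of $Q$, starting at the last state of $Q^\circ$, so that $p(Q)=p(Q^\circ)p(Q^+)$. For $W\in\mathcal W_v$, define

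$$g(W)=\sum_{Q:\ Q^\circ=W}p(Q^+).$$

*The norm of $g$.* If $g(W)>0$, then $W$ ends at a near state $x$. The suffixes $Q^+$ in the sum are distinct paths from $x$ to $y$. By Lemma 2,

$$g(W)\le Z(x,y)\le\frac{Z(v,y)}{Z(v,x)}\le\frac{Z(v,y)}{\theta}.$$

Also $\sum_Wp(W)g(W)=\sum_Qp(Q)=Z(v,y)$. Together these give $\|g\|^2\le Z(v,y)^2/\theta$.

*The error.* By the definition of $g$,

$$\langle g,\phi_P\rangle-h_y(P)=\sum_Qp(Q)\big(\phi_P(Q^\circ)-\phi_P(Q)\big).$$

Each difference is 0 or 1. It is 1 only if some $x\in P$ occurs on $Q$ after $Q^\circ$.

Fix $x$, and consider the paths $Q$ on which $x$ occurs after $Q^\circ$. Cut such a path at its first state $u$ that is not near, and again at $x$. This gives three paths, possibly with no steps, from $v$ to $u$, from $u$ to $x$, and from $x$ to $y$. They determine $Q$. Since $Z(v,u)<\theta$ and $Z(u,x)\le1$, these paths $Q$ have total weight at most

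$$\sum_{u\text{ not near}}Z(v,u)\,Z(u,x)\,Z(x,y)\le N\theta\,Z(x,y).$$

Summing over $x\in P$ proves Eq. 6. □
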